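\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Identification by the weighting method under arbitrary
feedback: the exact price of a weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted least squares in a continuous-time Gaussian regression
of dimension $d$ whose regressors may depend in any way on the past. To
each weight we attach its entropy variation $W_t$. For every feedback and
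almost every parameter, the squared distance between the weighted and the
ordinary estimator, measured by the weighted information, is almost surely
at most $(d-1+o(1))W_t$ when $W_t\to\infty$. A single feedback attains this
bound at every parameter. This gives, for each weight, a necessary and
sufficient excitation condition for consistency. For $d\geq2$, Sternby's
theorem extends to a bounded weight if and only if the weight has finite
$2$-variation, and the weights
$s^{-\alpha/2}\exp\{s^{1-\alpha}/(2(1-\alpha))\}$ withstand feedback if and
only if $\alpha>1/2$. For these weights, averaging restores consistency for
all $0<\alpha<1$, with exact worst-case rate $t^{-\alpha/2}$.

\medskip\noindent
Weighted least squares; feedback; Bayesian embedding; quadratic strong law.
\end{abstract}

\section{Introduction}
This work determines for which weights the least squares method identifies
a linear model whose regressors are produced by feedback. Let $B$ be a
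standard real Brownian motion and let $\theta\in\R^d$. We observe
\begin{equation}\label{model}
Y_t=\int_0^t\ip{\theta}{X_s}\,ds+B_t,\qquad t\geq0 .
\end{equation}
To avoid singular matrices, the experiment opens with one observation of
each coordinate: $\theta_0=\theta+\xi$, where $\xi\sim\mathcal N(0,I)$ is
independent of $B$.

A \emph{design} is a rule, not involving $\theta$, which gives $X_t$ as a
progressively measurable function of $\theta_0$, of the past of $Y$ and of
an independent randomization. We only require that, for each $\theta$,
equation (\ref{model}) has a solution with $\int_0^t|X_s|^2ds<\infty$ for
all $t$. Its law is $\PP_\theta$, and $(\mathcal F_t)$ is the filtration of
the observations and the randomization.

A \emph{weight} is a right-continuous function $\omega$ with left limits
such that $\omega_0=1$ and $\inf\omega>0$. The weighted least squares
estimator and its average are
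\begin{gather*}
\tth_t=P_t^{-1}\Big(\theta_0+\int_0^t\omega_sX_s\,dY_s\Big),\qquad
P_t=I+\int_0^t\omega_sX_sX_s^{\top}ds,\\
\bar\theta_t=\frac1t\int_0^t\tth_s\,ds .
\end{gather*}
For $\omega\equiv1$ we write $\hth_t$ and $S_t$ in place of $\tth_t$ and
$P_t$. We denote by $\lambda(G)$ the smallest eigenvalue of $G$, and put
$|x|_G^2=x^{\top}Gx$.

In \cite{CF}, Chaabane and Fathallah treat the stable scalar autoregression
($d=1$, $X=Y$, $\theta<0$) with the weight
\begin{equation}\label{cf}
\omega_s\ \propto\ s^{-\alpha/2}
\exp\Big\{\frac{s^{1-\alpha}}{2(1-\alpha)}\Big\},
\end{equation}
where $1/2<\alpha<1$. They obtain the rate $(t^{-\alpha}\log t)^{1/2}$ for
$\tth_t$, the rate of ordinary least squares for $\bar\theta_t$, and
quadratic strong laws in which $t^{1-\alpha}$ replaces $\log t$. Their
arguments rest on the ergodicity of $X$. We ask what the weighting method
guarantees without it.

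For $\hth_t$ the answer is classical. Lai and Wei \cite{LW} prove
consistency when $\lambda(S_t)$ tends to infinity faster than
$\log\det S_t$, and show by an example that this condition is sharp. A
related logarithmic price appears in the minimax bounds of \cite{KD}. On
the other hand, Sternby \cite{St} shows that, with Gaussian noise,
$\lambda(S_t)\to\infty$ suffices for every design and Lebesgue almost every
$\theta$. His method, Bayesian embedding, underlies Kumar's analysis of
adaptive control \cite{Ku}. The null set cannot be removed \cite{NR}.

A weighted estimator is not a posterior mean in model (\ref{model}), so
Sternby's argument does not apply to it. Earlier consistency results
concern suitably decreasing weights (Bercu and Duflo \cite{BD}, Guo
\cite{Gu}) or increasing weights with nonrandom regressors (Bruce, Goel and
Bernstein \cite{BG}). We know of no sharp condition for a general weight
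under feedback.

We show that the answer depends on one functional of the weight. Put
$\KL(x|y)=x\log(x/y)-x+y$ and define the \emph{entropy variation}
\begin{equation}\label{W}
W_t=\sup_{0=t_0<t_1<\dots<t_k\leq t}\ \sum_{i=1}^k
\KL(\omega_{t_i}|\,\omega_{t_{i-1}}).
\end{equation}
We assume throughout that $W_t<\infty$ for each $t$. The results are of the
following type.

\medskip\noindent
$\ast$ If $W_t\to\infty$, then for every design and almost every $\theta$,
$$\limsup_{t\to\infty}\frac{|\tth_t-\hth_t|^2_{P_t}}{W_t}\leq d-1
\quad a.s.,$$
and one design gives equality at \emph{every} $\theta$.

\medskip\noindent
$\ast$ For $d\geq2$, a lower bound $f(t)\to\infty$ on $\lambda(P_t)$
guarantees consistency if and only if $W_t=o(f(t))$. When this fails, no
correction of $\tth_t$ based on the regressors can repair it.

\medskip\noindent
$\ast$ For the weight (\ref{cf}) and $d\geq2$, the worst-case rate of
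$\tth_t$ is $t^{1/2-\alpha}$. The range $\alpha>1/2$ used in \cite{CF} is
therefore exactly the range in which $\tth_t$ withstands feedback.

\medskip
The lower bounds use the mechanism of the example in \cite{LW}, where each
new regressor is correlated with the accumulated noise. That example is
tuned to one value of $\theta$. Here a varying weight makes part of the
accumulated noise observable whatever $\theta$ is, and $W_t$ measures how
much.

Section 2 contains the statements, Section 3 the tools and Section 4 the
proofs. Two deterministic lemmas are proved in the appendix.

\section{Statement of the main results}
\subsection{Case of an arbitrary weight}
Put $\Omega_t=\sup_{s\leq t}\omega_s$. Since $W_t\geq\KL(\Omega_t|1)$, we
have
\begin{equation}\label{OW}
\Omega_t\leq C\,\frac{2+W_t}{\log(2+W_t)} .
\end{equation}
For nonrandom regressors,
$\E_\theta|\tth_t-\theta|^2_{P_t}\leq d\,\Omega_t$. An error of order
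$W_t\to\infty$ is therefore an effect of feedback.

\begin{Theo}\label{t1}
\begin{enumerate}
\item For every design and almost every $\theta$, the following holds
$\PP_\theta$-a.s. If $W$ is bounded, then $|\tth_t-\hth_t|_{P_t}$ is
bounded. If $W_t\to\infty$, then
\begin{equation}\label{main}
\limsup_{t\to\infty}\frac{|\tth_t-\hth_t|^2_{P_t}}{W_t}\leq d-1 .
\end{equation}
This remains true for a random adapted weight, $W$ being computed along
each path.
\item Let $d\geq2$ and let $\omega$ be a nonrandom weight with
$W_t\to\infty$. There is a design for which equality holds in
{\normalfont(\ref{main})}, $\PP_\theta$-a.s.\ for every $\theta\in\R^d$.
\end{enumerate}
\end{Theo}

In the remaining statements the weight is nonrandom. Let $f$ be positive,
continuous, nondecreasing and unbounded. Consider the designs which
satisfy, for every $\theta$,
$$(H_f)\qquad\qquad \liminf_{t\to\infty}\frac{\lambda(P_t)}{f(t)}>0
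\quad\PP_\theta\text{-a.s.}$$

\begin{Theo}\label{t2}
Let $d\geq2$. The following assertions are equivalent.
\begin{enumerate}
\item[i)] $W_t=o(f(t))$.
\item[ii)] For every design satisfying $(H_f)$ and almost every $\theta$,
we have $\tth_t\to\theta$ $\PP_\theta$-a.s.
\item[iii)] For every design satisfying $(H_f)$, there are measurable
functions $\Phi_t$ such that $\Phi_t(\tth_t,(X_s)_{s\leq t})\to\theta$ in
$\PP_\theta$-probability for almost every $\theta$.
\end{enumerate}
When they fail, there is a design satisfying $(H_f)$ such that, for every
$\theta$ and $\PP_\theta$-a.s., $\hth_t$ converges to $\theta$ and $\tth_t$
does not.
\end{Theo}

\begin{coro}\label{c1}
Let $d\geq2$ and let $\omega$ be bounded. Then $\tth_t\to\theta$ a.s.\ on
$\{\lambda(S_t)\to\infty\}$, for every design and almost every $\theta$, if
and only if
$$\sup_{t_0<\dots<t_k}\ \sum_{i=1}^k(\omega_{t_i}-\omega_{t_{i-1}})^2
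<\infty .$$
\end{coro}

For example, $\omega_t=1+\frac12(1+t)^{-b}\sin t$ satisfies this condition
exactly when $b>1/2$. So even a weight tending to $1$ can destroy
consistency at every parameter. The corollary also covers ordinary least
squares with noise $\sigma_t\,dB_t$, where $\sigma^2$ is a bounded weight:
after division by $\sigma_t$, this is the weighted estimator with
$\omega=\sigma^2$.

\subsection{Case of the exponential weights}
For $x\leq y\leq z$ we have
$\KL(z|x)-\KL(z|y)-\KL(y|x)=(z-y)\log(y/x)\geq0$. Hence, for a
nondecreasing weight,
\begin{equation}\label{mono}
W_t=\omega_t\log\omega_t-\omega_t+1 .
\end{equation}
Now let $0<\alpha<1$, and let $\omega$ be the continuous weight equal to
$1$ on $[0,1]$ and given by (\ref{cf}) on $[1,\infty)$. We call $(H)$ the
hypothesis $(H_f)$ with $f(t)=1+\int_0^t\omega_s\,ds$. It holds, for
instance, when $\int_t^{t+1}X_sX_s^{\top}ds\geq cI$ for some $c>0$ and all
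large $t$.

\begin{Theo}\label{t3}
For every design satisfying $(H)$ and almost every $\theta$,
$$|\tth_t-\theta|=\mathcal O(t^{1/2-\alpha})\quad\PP_\theta\text{-a.s.}$$
If $d\geq2$, there is a design satisfying $(H)$ such that, for every
$\theta$,
$$\limsup_{t\to\infty}t^{\alpha-1/2}|\tth_t-\theta|>0
\quad\PP_\theta\text{-a.s.}$$
\end{Theo}

\begin{Theo}\label{t4}
\begin{enumerate}
\item For every design satisfying $(H)$ and almost every $\theta$,
$$\int_0^t|\tth_s-\theta|^2ds=\mathcal O(t^{1-\alpha})
\quad\text{and}\quad
|\bar\theta_t-\theta|=\mathcal O(t^{-\alpha/2})
\quad\PP_\theta\text{-a.s.}$$
\item Already for $d=1$, there is a design with values in $\{0,1\}$ and
satisfying $(H)$ such that, for every $\theta$,
$$\limsup_{t\to\infty}t^{\alpha/2}(\bar\theta_t-\theta)>0
\quad\PP_\theta\text{-a.s.}$$
\end{enumerate}
\end{Theo}

As in Sternby's theorem, no upper bound is imposed on the regressors. The
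extremal designs of Theorems \ref{t1}--\ref{t3} take large values on short
intervals. The upper bounds of Section 2.1 include discrete time (take $X$
and $\omega$ constant between integers). The lower bounds are proved in
continuous time only.

\section{The tools of the proofs}
Introduce the innovation $\beta_t=Y_t-\int_0^t\ip{\hth_s}{X_s}ds$, and put
\begin{gather*}
D_t=\tth_t-\hth_t,\qquad N_t=P_tD_t,\qquad
U_t=|D_t|^2_{P_t}=|N_t|^2_{P_t^{-1}},\\
g_t=\omega_tX_t-P_tS_t^{-1}X_t,\qquad \gamma_t=|g_t|^2_{P_t^{-1}} .
\end{gather*}
Differentiating the definitions gives
\begin{equation}\label{dN}
d\hth_t=S_t^{-1}X_t\,d\beta_t,\qquad dN_t=g_t\,d\beta_t,\qquad N_0=0 .
\end{equation}
We shall often use $(\inf\omega)S_t\leq P_t\leq\Omega_tS_t$. A prime
denotes a time derivative.

Let $\varphi$ be the standard Gaussian density on $\R^d$. Let $\Q$ be the
probability $\varphi(\theta_0)\,d\theta\,d\PP_\theta$ on the parameter and
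the observations, and $\E$ its expectation. A $\Q$-null set is
$\PP_\theta$-null for almost every $\theta$. Under $\Q$, the law of
$\theta$ given $\theta_0$ is $\mathcal N(\theta_0,I)$, and $(\xi,B)$ has
the same law as under each $\PP_\theta$. The first lemma is the Bayesian
embedding of \cite{St,Ku}.

\begin{lemm}\label{bayes}
Under $\Q$, the law of $\theta$ given $\mathcal F_t$ is
$\mathcal N(\hth_t,S_t^{-1})$, and $\beta$ is an
$(\mathcal F_t)$-Brownian motion. Moreover, $\Q$-a.s.\ on
$\{\lambda(S_t)\to\infty\}$,
$$|\hth_t-\theta|=\mathcal O\big(\lambda(S_t)^{-1/2}\log\lambda(S_t)\big).$$
\end{lemm}

\noindent{\it Proof.}
By Girsanov's formula \cite[Chapter 7]{LS}, the likelihood at time $t$ is
proportional to $\exp(-\frac12|\theta-\hth_t|^2_{S_t})$. This gives the
conditional law, also at stopping times. Stopping $\int|X|^2ds$ shows that
$\beta$ is a continuous local martingale. Its bracket is $t$, so it is a
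Brownian motion. Let $\tau_n$ be the first time at which
$\lambda(S_t)=2^n$. Doob's inequality gives
$$\E\Big[\sup_{t\geq\tau_n}|\hth_t-\theta|^2;\ \tau_n<\infty\Big]
\leq C2^{-n},$$
and we apply the Borel--Cantelli lemma at the level $n^22^{-n}$.
\hfill$\square$

\medskip
The second lemma is the usual energy identity of least squares theory (see
\cite{LW} for discrete time).

\begin{lemm}\label{energy}
Let $dR_t=v_t\,d\beta_t$, and let $G_t$ be an adapted, absolutely
continuous, nondecreasing, positive definite matrix. Then
\begin{equation}\label{en}
|R_t|^2_{G_t^{-1}}+H_t=|R_0|^2_{G_0^{-1}}+\int_0^t|v_s|^2_{G_s^{-1}}ds+M_t,
\end{equation}
where
$$H_t=\int_0^t|G_s^{-1}R_s|^2_{G'_s}\,ds,\qquad
M_t=2\int_0^t\ip{G_s^{-1}R_s}{v_s}\,d\beta_s .$$
If $R_0=0$ and $\int_0^\infty|v_s|^2_{G_s^{-1}}ds\leq L$ for a constant
$L$, then $\sup_t|R_t|^2_{G_t^{-1}}$ and $H_\infty$ have norm at most $18L$
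in $L^2(\Q)$.
\end{lemm}

\noindent{\it Proof.}
The identity is It\^o's formula. Put $V=\sup_t|R_t|^2_{G_t^{-1}}$, which we
may assume bounded by localization. Since
$\langle M\rangle_\infty\leq4LV$, Doob's inequality shows that $\|V\|_2$
and $\|H_\infty\|_2$ are both at most $L+4(L\|V\|_2)^{1/2}$. The bound
follows. \hfill$\square$

\medskip
The last two lemmas are deterministic. They connect $\gamma$ with the
entropy variation.

\begin{lemm}\label{gain}
Let $X$ be any locally square integrable path, and put
$\Lambda_t=P_tS_t^{-1}$.
\begin{enumerate}
\item[i)] $\gamma_t=\omega_t(\log\det\Lambda_t)'-(\tr\Lambda_t)'$.
\item[ii)] $\int_0^t\gamma_u\,du\leq d\,W_t$.
\item[iii)] If $s\leq t$ and $|e|^2_{P_t}\leq K|e|^2_{P_s}$ for some
$e\neq0$, then
$$\int_s^t\gamma_u\,du\leq(d-1)W_t+\Omega_t(\log K+2d).$$
\end{enumerate}
\end{lemm}

We call a path \emph{axial} if it is nonrandom and piecewise constant, and
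takes its values on the coordinate axes.

\begin{lemm}\label{attain}
Let $s\leq\sigma\leq s+1<T$, where $T$ is a continuity point of $\omega$.
Every axial path in $\R^m$ given on $[0,\sigma]$ has an axial extension to
$[0,T]$ such that
$$\int_\sigma^T\gamma_u\,du\geq m\,W_T-C\,\Omega_T ,$$
where $C$ depends only on $s$, $m$ and the weight.
\end{lemm}

Lemmas \ref{gain} and \ref{attain} are proved in Section 5.

\section{Proofs of the main results}
\subsection*{Proof of Theorem \ref{t1}}
{\bf 1.} We work under $\Q$. Fix $0<\varepsilon<1$. For $k\geq1$ put
$L=2^k$ and $T_k=\inf\{t:W_t>L\}$. By (\ref{OW}) and Lemma \ref{gain} ii),
$$\Omega_t\leq\Omega^{(k)}:=CL/k\quad\text{for }t<T_k,\qquad
\int_0^{T_k}\gamma_u\,du\leq dL .$$
Lemma \ref{energy} shows that $\sup_{t<T_k}U_t<\infty$ a.s. This settles
the case where $W$ is bounded.

For integers $0\leq i\leq d/\varepsilon$, put
$$\tau_i=T_k\wedge\inf\Big\{t:\int_0^t\gamma_u\,du\geq i\varepsilon L\Big\}.$$
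Apply Lemma \ref{energy} with $R_0=0$ and
$v=g\mathbf 1_{[\tau_i,T_k)}$, once with $G=P$ and once with $G=S$. Since
$S_t^{-1}\leq\Omega_tP_t^{-1}$, the variables
$$H^P=\int_0^\infty\omega\ip{X}{P^{-1}R}^2du,\qquad
H^S=\int_0^\infty\ip{X}{S^{-1}R}^2du$$
satisfy $\|H^P\|_2\leq18dL$ and $\|H^S\|_2\leq18dL\,\Omega^{(k)}$. Let $M$
be the martingale in (\ref{en}) for $G=P$. The identity
\begin{equation}\label{split}
\ip{P^{-1}R}{g}=\omega\ip{X}{P^{-1}R}-\ip{X}{S^{-1}R}
\end{equation}
gives $\langle M\rangle_\infty\leq8\Omega^{(k)}H^P+8H^S$. By the
Burkholder--Davis--Gundy inequality,
$\E\sup_tM_t^4\leq C(L\Omega^{(k)})^2$. Hence
$$\Q\Big(\sup_t|M_t|>\varepsilon L\Big)\leq C\varepsilon^{-4}k^{-2}.$$
By the Borel--Cantelli lemma, almost surely, for all large $k$ and all $i$,
\begin{equation}\label{incr}
|N_t-N_{\tau_i}|^2_{P_t^{-1}}\leq\int_{\tau_i}^t\gamma_u\,du+\varepsilon L,
\qquad \tau_i\leq t\leq T_k .
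\end{equation}
The case $i=0$ gives $U_t\leq(d+1)L$ for $t\leq T_k$.

Now let $L/2<W_t\leq L$, so that $t\leq T_k$. Let $s$ be the last time in
$[0,t]$ at which $P_s\leq\varepsilon P_t$, and put $s=0$ if there is no
such time. In both cases there is $e\neq0$ with
$|e|^2_{P_t}\leq\varepsilon^{-1}|e|^2_{P_s}$; in the first case this
follows from the maximality of $s$ and continuity. Choose $i$ such that
$\tau_i\leq s$ and $\int_{\tau_i}^s\gamma_u\,du\leq\varepsilon L$. Either
$N_{\tau_i}=N_0=0$ or $P_{\tau_i}\leq\varepsilon P_t$. Therefore
$$|N_{\tau_i}|^2_{P_t^{-1}}\leq\varepsilon U_{\tau_i}
\leq\varepsilon(d+1)L .$$
Combining this with (\ref{incr}) and Lemma \ref{gain} iii), we obtain
$$\sqrt{U_t}\leq\sqrt{\varepsilon(d+1)L}
+\sqrt{(d-1)W_t+\Omega_t\big(\log(1/\varepsilon)+2d\big)+2\varepsilon L}.$$
Since $L\leq2W_t$ and $\Omega_t=o(W_t)$, inequality (\ref{main}) follows on
letting $\varepsilon$ tend to $0$ along a sequence.

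\bigskip\noindent
{\bf 2.} We make a slightly more general construction, which is used again
below. Fix an unbounded set $\mathcal T$ of continuity points of $\omega$,
a positive function $j(T)\to\infty$ and numbers $\rho_n>0$. We construct a
design and nonrandom times $0=t_0<\sigma_1<t_1<\sigma_2<\cdots$, with
$t_n\in\mathcal T$ for $n\geq1$, such that for every $\theta$,
$\PP_\theta$-a.s.,
\begin{align}
U_{t_n}&\geq(1-o(1))\,\frac{\rho_n}{1+\rho_n}\,(d-1)W_{t_n},\label{C1}\\
|\tth_{t_n}-\theta|^2&\geq(1-o(1))\,\frac{\rho_n}{(1+\rho_n)^2}\,
\frac{(d-1)W_{t_n}}{j(t_n)},\label{C2}\\
\liminf_{n\to\infty}\frac{\lambda(P_{\sigma_n})}{j(t_n)}&>0,
\qquad\qquad\hth_t\to\theta .\label{C3}
\end{align}
Each $\sigma_n$ may be taken as close to $t_{n-1}$ as we wish.

\medskip\noindent
{\it Block formulas.}
Write $X=(p,q)\in\R^{d-1}\times\R$, and let $x^\circ$ denote the first
$d-1$ coordinates of a vector $x$. Let $A$ and $\bar A$ be the upper left
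blocks of order $d-1$ of $P$ and $S$. Let $J$ and $\bar J$ be their Schur
complements. They are the minima of $|x|_P^2$ and $|x|_S^2$ over
$\{x_d=1\}$, so
\begin{equation}\label{JJ}
(\inf\omega)\bar J_t\leq J_t\leq\Omega_t\bar J_t .
\end{equation}
Put $\kappa_t=A_t^{-1}\int_0^t\omega\,q\,p\,du$, $w=(-\kappa,1)$ and
$r=\ip{w}{X}$. Then
\begin{equation}\label{block}
P^{-1}=\begin{pmatrix}A^{-1}&0\\0&0\end{pmatrix}+\frac{ww^{\top}}{J},
\qquad J'=\omega r^2,\qquad \kappa'=\omega rA^{-1}p .
\end{equation}
Put $F=\ip{w}{N}$. The last coordinate of $D$ is $F/J$, and
\begin{equation}\label{dF}
U=|N^\circ|^2_{A^{-1}}+\frac{F^2}{J},\qquad
dF=\ip{w}{g}\,d\beta-\omega r\ip{p}{A^{-1}N^\circ}\,dt .
\end{equation}

Let $g^p=\omega p-A\bar A^{-1}p$ be the vector $g$ associated with the path
$p$ in dimension $d-1$. The analogue of (\ref{block}) for $S$ gives
$S^{-1}X=(\bar A^{-1}p,0)+y$, with $|y|_S^2=(\log\bar J)'$. Consequently
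$$g^\circ=g^p-(Py)^\circ,\qquad \ip{w}{g}=\omega r-\ip{w}{Py},\qquad
|Py|^2_{P^{-1}}\leq\Omega\,(\log\bar J)'.$$
By (\ref{block}), it follows that
\begin{equation}\label{err}
|g^\circ-g^p|^2_{A^{-1}}\leq\Omega\,(\log\bar J)',\qquad
\ip{w}{g}^2\leq2\,\Omega J\,\big(\log(J\bar J)\big)'.
\end{equation}

\medskip\noindent
{\it One stage.}
We specify the design by an axial path $p$ and a process $r$, and set
$q=\ip{\kappa}{p}+r$. Let $\chi=\pm1$ be a fair coin, tossed once at time
$0$.

Suppose that the design is built up to $s=t_{n-1}$. Choose
$\sigma=\sigma_n\in(s,s+1]$ and put $\rho=\rho_n$. Let $T\in\mathcal T$ be
large, and put $j=j(T)$. On the first half of $[s,\sigma]$, take $r=0$ and
choose $p$ so that $A\geq j^2I$ at the end. On the second half, take $p=0$
and a constant $r$ such that $J_\sigma=J_s+j$. On $[\sigma,T]$, choose $p$
by Lemma \ref{attain} with $m=d-1$. In view of Lemma \ref{gain} ii) and
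(\ref{OW}),
$$\Gamma:=\int_\sigma^T|g^p|^2_{A^{-1}}du\ \sim\ (d-1)W_T
\qquad(T\to\infty).$$
On the same interval put
\begin{equation}\label{law}
Z_t=\int_\sigma^tg^p\,d\beta,\qquad z_t=\ip{p_t}{A_t^{-1}Z_t},\qquad
r_t=-\chi\sqrt{\rho j/\Gamma}\;z_t .
\end{equation}

Put $\eta=\hth-\theta$. Equations (\ref{block}) and (\ref{law}), together
with
\begin{equation}\label{closed}
d\beta=dB-\ip{X}{\eta}dt,\qquad d\eta=S^{-1}X\,d\beta,\qquad
dS=XX^{\top}dt,\qquad\eta_0=\xi,
\end{equation}
form a stochastic differential system with locally Lipschitz coefficients,
in which $\theta$ does not appear. The same system, written with $dY$ and
$\hth$, shows that $X$ is computed from the observations. There is no
explosion: up to an explosion time, $\beta$ is a Brownian motion under
$\Q$, so $Z$, and hence $r$, $\kappa$ and $X$, stay bounded on
$[\sigma,T]$.

Thus $X$, $\eta$ and $D$ are functions of $(\chi,\xi,B)$ alone. In
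particular, \emph{their joint law is the same under $\Q$ and under every
$\PP_\theta$.}

\medskip\noindent
{\it Estimates.}
Keep the earlier stages, $\sigma$ and $\rho$ fixed, and let $T\to\infty$.
The symbols $O_\Q$ and $o_\Q$ refer to probability under $\Q$.

Differentiation shows that
$$\int_0^tg^p(g^p)^{\top}du
=I+\int_0^t\omega^2pp^{\top}du-A_t\bar A_t^{-1}A_t\leq\Omega_tA_t .$$
Hence $\E|Z_t|^2_{A_t^{-1}}\leq d\,\Omega_T$ for $t\leq T$. Apply
(\ref{en}) to $R=Z$ and $G=A$. Since $g^p$ and $A$ are nonrandom, the
martingale term has variance at most $4d\,\Omega_T\Gamma$. As
$\Omega_T=o(\Gamma)$, we get
\begin{equation}\label{H}
\int_\sigma^T\omega z^2du=\Gamma(1+o_\Q(1)),\qquad\text{whence}\qquad
J_T=(1+\rho)\,j\,(1+o_\Q(1)).
\end{equation}
By (\ref{JJ}) and $\Omega_\sigma\leq\Omega_{s+1}$, both $J_T/J_\sigma$ and
$\bar J_T/\bar J_\sigma$ are $O_\Q(1)$. Also $U_\sigma=O_\Q(1)$, by Lemma
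\ref{energy} with $L=d\,W_{s+1}$.

Next apply (\ref{en}) to $R=N^\circ-Z$ and $G=A$, starting at time
$\sigma$. The initial term is at most $U_\sigma$. The integral on the right
is $O_\Q(\Omega_T)$ by (\ref{err}). Lenglart's domination inequality gives
$$\int_\sigma^T\omega\ip{p}{A^{-1}(N^\circ-Z)}^2du=O_\Q(\Omega_T).$$
By (\ref{H}) and the Cauchy--Schwarz inequality, the drift of $F$ in
(\ref{dF}) therefore contributes $\chi\sqrt{\rho j\Gamma}\,(1+o_\Q(1))$
over $[\sigma,T]$. The martingale part contributes
$O_\Q(\sqrt{j\Omega_T})$ by (\ref{err}). Finally,
$|F_\sigma|\leq(J_\sigma U_\sigma)^{1/2}=O_\Q(\sqrt j)$. Thus
$$F_T^2=\rho\,j\,\Gamma\,(1+o_\Q(1)).$$
The last coordinate of $\eta_T$ has conditional variance
$1/\bar J_T\leq\Omega_{s+1}/j$, so it is negligible compared with
$F_T/J_T$. We conclude that
\begin{equation}\label{stage}
U_T\geq\frac{\rho\,\Gamma}{1+\rho}(1-o_\Q(1)),\qquad
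|\tth_T-\theta|^2\geq\frac{\rho\,\Gamma}{(1+\rho)^2j}(1-o_\Q(1)).
\end{equation}
Moreover, $\kappa$ is constant on $[s,\sigma]$, and (\ref{block}) and the
Cauchy--Schwarz inequality give
\begin{equation}\label{kappa}
\sup_{s\leq t\leq T}|\kappa_t-\kappa_s|^2\leq J_T\,\tr A_\sigma^{-1}
=O_\Q(1/j).
\end{equation}

\medskip\noindent
{\it Conclusion.}
Choose $t_n=T$ so large that $j\geq n\,\Omega_{s+1}$ and
$\Gamma\geq(1-1/n)(d-1)W_T$, and that, with probability at least
$1-2^{-n}$, the two error terms in (\ref{stage}) and the left side of
(\ref{kappa}) are at most $4^{-n}$. The Borel--Cantelli lemma gives
(\ref{C1}) and (\ref{C2}), and shows that $\kappa$ is a.s.\ bounded. By
(\ref{block}),
$$\frac1{\lambda(P_{\sigma_n})}\leq\frac1{j(t_n)^2}
+\frac{1+|\kappa_{\sigma_n}|^2}{j(t_n)} .$$
This is the first half of (\ref{C3}). It also gives
$\lambda(S_{\sigma_n})\geq\lambda(P_{\sigma_n})/\Omega_{\sigma_n}\to\infty$,
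so Lemma \ref{bayes} gives the second half. All these events depend only on
$(X,\eta,D)$, so they hold $\PP_\theta$-a.s.\ for every $\theta$.

For the same reason, (\ref{main}) holds at every $\theta$ for this design.
Taking $\rho_n=n$ in (\ref{C1}) proves part 2. \hfill$\square$

\subsection*{Proof of Theorem \ref{t2}}
Assume i). By Theorem \ref{t1}, for almost every $\theta$,
\begin{equation}\label{rate}
|D_t|^2\leq\frac{U_t}{\lambda(P_t)}
=\mathcal O\Big(\frac{1+W_t}{f(t)}\Big)\quad a.s.,
\end{equation}
and this tends to $0$. By (\ref{OW}),
$\lambda(S_t)\geq\lambda(P_t)/\Omega_t\to\infty$. Lemma \ref{bayes} now
gives ii). Clearly ii) implies iii).

Suppose that i) fails. Then $W_t\to\infty$. Since $W$ is nondecreasing and
$f$ is continuous, there is an unbounded set $\mathcal T$ of continuity
points of $\omega$ on which $W/f$ is bounded away from $0$. Use the
construction above with $\rho_n=1$ and $j(T)=f(T)+W_T$, choosing $\sigma_n$
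so that $f(\sigma_n)\leq2f(t_{n-1})$. For $\sigma_n\leq t\leq\sigma_{n+1}$
we have $f(t)\leq2j(t_n)$, so (\ref{C3}) gives $(H_f)$ and
$\hth_t\to\theta$. By (\ref{C2}), there is $c>0$ such that
$e_n=\tth_{t_n}-\theta$ satisfies $|e_n|\geq c$ for all large $n$, a.s.
This proves the last assertion of the theorem.

It remains to show that iii) fails for this design. The sequence $(e_n)$ is
tight, by Theorem \ref{t1}, (\ref{C3}) and $j(t_n)\geq W_{t_n}$. Write
$\zeta=(\chi,\xi,B)$. In the system (\ref{law})--(\ref{closed}), replacing
$\zeta$ by $-\zeta$ changes the signs of $\beta$, $Z$, $\eta$ and $N$, and
leaves $X$ unchanged. Hence $e_n(-\zeta)=-e_n(\zeta)$. The map
$$(\theta,\zeta)\longmapsto\big(\theta+2e_n(\zeta),\,-\zeta\big)$$
therefore leaves both $X$ and $\tth_{t_n}=\theta+e_n(\zeta)$ unchanged. It
also preserves the product $\nu$ of Lebesgue measure and the law of
$\zeta$.

Suppose that functions $\Phi_t$ as in iii) exist. By dominated convergence,
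for each $K$ the sets
$$E_n(K)=\big\{|\theta|\leq K,\ |\Phi_{t_n}-\theta|\geq c\big\}$$
have $\nu$-measure tending to $0$. If $|\theta|\leq1$ and
$c\leq|e_n|\leq K$, then $(\theta,\zeta)$ and its image give the same value
of $\Phi_{t_n}$, while their parameters are at least $2c$ apart. One of the
two points therefore lies in $E_n(1+2K)$. Hence
$$\nu\big(|\theta|\leq1,\ c\leq|e_n|\leq K\big)\leq2\nu\big(E_n(1+2K)\big)
\longrightarrow0 .$$
For large $K$, this contradicts the tightness of $(e_n)$ and the lower
bound on $|e_n|$. \hfill$\square$

\subsection*{Proof of Corollary \ref{c1}}
On a compact subset of $(0,\infty)$, $\KL(x|y)$ is comparable to $(x-y)^2$.
The condition therefore says that $W$ is bounded. Also, $P_t$ and $S_t$ are
comparable. If $W$ is bounded, apply Theorem \ref{t1} and Lemma
\ref{bayes}. If it is not, apply Theorem \ref{t2} with a function
$f\leq1+W$. \hfill$\square$

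\subsection*{Proof of Theorem \ref{t3}}
The weight is nondecreasing, and
\begin{equation}\label{asym}
\frac{\omega'_t}{\omega_t}\sim\frac{t^{-\alpha}}2,\qquad
\log\omega_t\sim\frac{t^{1-\alpha}}{2(1-\alpha)},\qquad
f(t)\sim2t^\alpha\omega_t ,
\end{equation}
the last relation by l'Hospital's rule. By (\ref{mono}), $W_t/f(t)$ is of
exact order $t^{1-2\alpha}$. The bound (\ref{rate}) uses only $(H_f)$, and
gives $|D_t|=\mathcal O(t^{1/2-\alpha})$. Integration by parts gives
$$S_t=\frac{P_t}{\omega_t}+\int_0^tP_s\,\frac{\omega'_s}{\omega_s^2}\,ds,$$
so $(H)$ implies $\liminf\lambda(S_t)/t>0$. By Lemma \ref{bayes},
\begin{equation}\label{ls}
|\hth_t-\theta|=\mathcal O(t^{-1/2}\log t)\quad\Q\text{-a.s.}
\end{equation}
Since $\alpha<1$, the first assertion follows.

For the second, use the construction with $\rho_n=1$, $j=f$ and
$f(\sigma_n)\leq2f(t_{n-1})$. Then (\ref{C3}) gives $(H)$, and (\ref{C2})
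gives the lower bound. \hfill$\square$

\subsection*{Proof of Theorem \ref{t4}}
{\bf 1.} By Lemma \ref{gain} i) and integration by parts,
$$\int_0^t\frac{\gamma_s}{\omega_s}\,ds
=\log\det\Lambda_t+d-\frac{\tr\Lambda_t}{\omega_t}
-\int_0^t\tr\Lambda_s\,\frac{\omega'_s}{\omega_s^2}\,ds
\leq d\,(1+\log\omega_t).$$
Apply (\ref{en}) to $R=N$ and $G=\omega P$. We obtain
\begin{equation}\label{qsl}
\int_0^t\ip{X_s}{D_s}^2ds+\int_0^tU_s\,\frac{\omega'_s}{\omega_s^2}\,ds
\leq d\,(1+\log\omega_t)+M_t .
\end{equation}
By (\ref{split}),
$$\langle M\rangle_t\leq8\int_0^t\ip{X}{D}^2ds
+8\int_0^t\omega^{-2}\ip{X}{S^{-1}N}^2ds .$$
The two integrals are bounded by the processes $H_t$ of Lemma \ref{energy}
for $G=\omega P$ and $G=\omega^2S$ respectively. In both cases
$|g|^2_{G^{-1}}\leq\gamma/\omega$. Hence
$\E\langle M\rangle_t\leq C(1+\log\omega_t)$. Doob's inequality and the
Borel--Cantelli lemma, along the times at which $\log\omega_t=2^k$, give
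$M_t=o(\log\omega_t)$ a.s.

Under $(H)$, relation (\ref{asym}) gives
$|D_s|^2=\mathcal O(U_s\,\omega'_s/\omega_s^2)$. So (\ref{qsl}) yields
$\int_0^t|D_s|^2ds=\mathcal O(t^{1-\alpha})$. Together with (\ref{ls}),
this is the first bound. The second follows by the Cauchy--Schwarz
inequality.

\bigskip\noindent
{\bf 2.} Define $s_k<m_k<s_{k+1}$ by $f(s_k)=3^k$ and $f(m_k)=2\cdot3^k$,
and put $h_k=s_{k+1}-s_k$. If $D_{s_k}>0$, take $X=0$ on $[s_k,m_k)$ and
$X=1$ on $[m_k,s_{k+1})$. Otherwise take $X=1$ first and $X=0$ afterwards.

In both cases $P_{s_k}=(3^k+1)/2$ for all $k$, so $(H)$ holds. By
(\ref{closed}), the processes $X$, $\eta$ and $D$ are functions of
$(\xi,B)$ alone, so it suffices to argue under $\Q$.

By (\ref{asym}), $h_k$ and the lengths of the two parts of the block are of
order $s_k^\alpha\asymp k^{\alpha/(1-\alpha)}$. On the block we have
$\omega\asymp3^k/h_k$ and $S\asymp s_k$, so $P/S=o(\omega)$. All these
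estimates have nonrandom constants. Since $g=X(\omega-P/S)$, the increment
$N_{s_{k+1}}-N_{s_k}$ is, given $\mathcal F_{s_k}$, centered Gaussian with
variance of order $9^k/h_k$ for large $k$.

Let $b_k^+$ and $b_k^-$ be the nonrandom values of
$\int_{s_k}^{s_{k+1}}(P_{s_k}/P_t)\,dt$ under the first and the second
schedule. The process $P$ is never larger under the first schedule than
under the second. It is smaller by a factor at least $3/2$ while
$\frac32\cdot3^k\leq f(t)\leq2\cdot3^k$. Hence $b_k^+-b_k^-\geq c\,h_k$.
Now
$$\int_{s_k}^{s_{k+1}}D_t\,dt
=\frac{b_k^+-b_k^-}2\,|D_{s_k}|+\frac{b_k^++b_k^-}2\,D_{s_k}
+\int_{s_k}^{s_{k+1}}\frac{N_t-N_{s_k}}{P_t}\,dt .$$
We sum over $k<n$ and treat the three terms in turn.

The third terms are martingale differences with variances
$\mathcal O(h_k)$. The sum of the second terms is a linear combination of
the increments $N_{s_{k+1}}-N_{s_k}$, with nonrandom coefficients
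$\mathcal O(3^{-k}h_k)$. Both sums are therefore $O_\Q(\sqrt{s_n})$.

For the first terms, conditional normality gives
$$\E\big[\,1\wedge\sqrt{h_k}\,|D_{s_k}|\ \big|\ \mathcal F_{s_{k-1}}\big]
\geq c$$
for large $k$. Their sum is thus at least
$c\sum_{k<n}\sqrt{h_k}-O_\Q(\sqrt{s_n})$, and
$\sum_{k<n}\sqrt{h_k}\geq c\,s_n^{1-\alpha/2}$. Since $\alpha<1$, there is
$c>0$ such that
$$\Q\Big(\int_0^{s_n}D_t\,dt\geq c\,s_n^{1-\alpha/2}\Big)\longrightarrow1 .$$
Almost surely, this event occurs for infinitely many $n$. By (\ref{ls}),
$\int_0^t(\hth_s-\theta)\,ds=\mathcal O(\sqrt t\log t)$, and the result
follows. \hfill$\square$

\section{Appendix}
\subsection*{Proof of Lemma \ref{gain}}
{\bf Proof of i).} Expanding the square gives
$$\gamma=\omega^2|X|^2_{P^{-1}}-2\omega|X|^2_{S^{-1}}+|S^{-1}X|^2_P .$$
It remains to use $(\log\det P)'=\omega|X|^2_{P^{-1}}$,
$(\log\det S)'=|X|^2_{S^{-1}}$ and
$(\tr\Lambda)'=\omega|X|^2_{S^{-1}}-|S^{-1}X|^2_P$.

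\medskip\noindent
{\bf Proof of ii).} Replace $\omega_u$ by $\omega_{\lfloor nu\rfloor/n}$.
This does not increase $W_t$, and the corresponding integrals of $\gamma$
converge to $\int_0^t\gamma_u\,du$ by dominated convergence. We may
therefore assume that $\omega$ takes constant values $x_1,\dots,x_k$ on
consecutive intervals of $[0,t)$.

On the $l$-th interval, the matrix $P-x_lS$ is constant while $S$
increases. So, for each $v\neq0$, the quotient $|v|_P^2/|v|_S^2$ moves
towards $x_l$ without crossing it. By the min--max principle, the same
holds for each ordered eigenvalue of $\Lambda$.

Fix one of these eigenvalues, and let $\mu_l$ be its value at the end of
the $l$-th interval, with $\mu_0=1$. There are numbers $\pi_l\in[0,1]$ such
that
$$\log\mu_l=(1-\pi_l)\log\mu_{l-1}+\pi_l\log x_l .$$
By i), the contribution of this eigenvalue to $\int_0^t\gamma_u\,du$ is
\begin{equation}\label{contrib}
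\sum_{l=1}^kx_l(\log\mu_l-\log\mu_{l-1})-\mu_k+1 .
\end{equation}
The function $\mu\mapsto x_k\log\mu-\mu$ is largest at $\mu=x_k$. To bound
(\ref{contrib}), we may thus assume that $\pi_k=1$.

Select each index $l$ independently with probability $\pi_l$. Let $y_l$ be
the value of $x$ at the last selected index not exceeding $l$, with $y_l=1$
if there is none. By induction, $\log\mu_l$ is the mean of $\log y_l$.
Also $y_k=x_k=\mu_k$. So (\ref{contrib}) is the mean of
$$\sum_{l=1}^kx_l\log\frac{y_l}{y_{l-1}}-y_k+1
=\sum_{l\ \rm selected}\KL(x_l|\,y_{l-1})\ \leq\ W_t .$$
Summing over the $d$ eigenvalues proves ii).

\medskip\noindent
{\bf Proof of iii).} Let $E$ be the hyperplane orthogonal to $e$ for the
scalar product $P_s$. The restrictions to $E$ of the quadratic forms $P$
and $S$ are the matrices associated with the orthogonal projection of $X$
on $E$. Let $\gamma^E$ and $\Lambda^E$ be the corresponding quantities. By
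ii) in dimension $d-1$, and since $\gamma^E\geq0$,
$$\int_s^t\gamma^E_u\,du\leq(d-1)W_t .$$
Let $J_u$ and $\bar J_u$ be the minima of $|x|^2_{P_u}$ and $|x|^2_{S_u}$
over $x\in e+E$. Both are nondecreasing, and the Schur formula gives
$\det\Lambda=(J/\bar J)\det\Lambda^E$. By i),
$$\gamma-\gamma^E=\omega(\log J)'-\omega(\log\bar J)'
-(\tr\Lambda-\tr\Lambda^E)'.$$
We have $J_s=|e|^2_{P_s}$ and $J_t\leq|e|^2_{P_t}\leq KJ_s$. The integral
of the first term over $[s,t]$ is therefore at most $\Omega_t\log K$. The
second term is nonpositive. The integral of the third is at most
$2d\,\Omega_t$, because all the eigenvalues lie in $[0,\Omega_t]$.
\hfill$\square$

\subsection*{Proof of Lemma \ref{attain}}
Choose a subdivision in (\ref{W}) whose sum is at least $W_T-1$. Since
$\omega$ is continuous at $T$, we may assume that all its points are
smaller than $T$. Let $u_0$ be its last point in $[0,\sigma]$, and let
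$u_1<\dots<u_k$ be the later ones. Then
$$\sum_{l=1}^k\KL(\omega_{u_l}|\,\omega_{u_{l-1}})\geq W_T-1-W_{s+1}.$$
If $k=0$ there is nothing to prove.

For an axial path, $P$ and $S$ are diagonal. Fix a coordinate $i$ and put
$\mu=P_{ii}/S_{ii}$. On an interval of length $\delta$ contained in
$[u_l,u_l+m\delta]$, let the path be $\sqrt{n_l/\delta}$ times the $i$-th
basis vector. Use disjoint intervals for the $m$ coordinates, and let the
path vanish elsewhere on $[\sigma,T]$.

Let $\delta\to0$. By right continuity of $\omega$, this interval moves
$\mu$ to
$$\mu^+=\frac{P_{ii}+n_l\,\omega_{u_l}}{S_{ii}+n_l}.$$
By Lemma \ref{gain} i), it contributes
$\KL(\omega_{u_l}|\mu)-\KL(\omega_{u_l}|\mu^+)$ to the integral of
$\gamma$. As $n_l\to\infty$, $\mu^+$ tends to $\omega_{u_l}$.

Choose $n_1,\dots,n_k$ successively large, and then $\delta$ small. The
total contribution of coordinate $i$ is at least
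$$\KL\big(\omega_{u_1}|\,\mu(\sigma)\big)
+\sum_{l=2}^k\KL(\omega_{u_l}|\,\omega_{u_{l-1}})-1 .$$
Both $\mu(\sigma)$ and $\omega_{u_0}$ lie in $[\inf\omega,\Omega_{s+1}]$.
The first term therefore differs from $\KL(\omega_{u_1}|\,\omega_{u_0})$ by
at most $C\,\Omega_T$. Summing over $i$ completes the proof.
\hfill$\square$

\end{document}
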